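\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Why intermediate exponents are best: phase transitions of projected gradient descent on $\ell_p$ balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In experiments, projected gradient descent over an $\ell_p$ ball recovers a sparse signal from fewer Gaussian measurements when $0<p<1$ than when $p=0$ or $p=1$. Won, Lange, and Xu asked for the reason. We show that, for every $k$-sparse signal in $\R^d$ and every $p\in[0,1]$, the number of measurements needed for global convergence is $k+N_p\log(ed/k)$ up to absolute constants. Here $N_p$ is an explicit function of the magnitudes of the signal. It is log-convex in $p$ and takes its largest value, $k$, at both endpoints. We then turn to sharp constants. If the magnitudes are spread over sufficiently many scales, all $p\in(0,1)$ have the same threshold $(3+2\sqrt2)k$, while both endpoints need order $k\log(d/k)$. For arbitrary magnitudes and $k/d\to0$, the threshold is $6k\log(d/k)$ at $p=1$, strictly larger at $p=0$, and strictly smaller on an interval of exponents below $1$.
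\end{abstract}

\section{Introduction}

This paper determines how the sample complexity of projected gradient descent (PGD) over an $\ell_p$ ball depends on the exponent $p\in[0,1]$. A signal $s\in\R^d$ with $k\ge1$ nonzero entries is observed through $y=As$, where $A\in\R^{m\times d}$ has independent standard normal entries. It is estimated by the iteration
\begin{equation}\label{eq:pgd}\tag{PGD}
 x_{n+1}\in P_K\Big[x_n+\frac1mA^T(y-Ax_n)\Big],
 \qquad K=\Big\{x:\sum_i|x_i|^p\le\sum_i|s_i|^p\Big\}.
\end{equation}
Here $P_K$ is the Euclidean projection, which may be set-valued, and $0^0=0$. The case $p=1$ is convex, and the case $p=0$ is iterative hard thresholding \citep{BD09}.

Existing theory suggests that smaller exponents should be better. The restricted isometry conditions of \citet{BR13} are weakest at $p=0$ and deteriorate as $p$ grows. Yet \citet{ORS18} found numerically that $p=1/2$ beats both endpoints. \citet{WLX22} used their dual projection algorithm to run \eqref{eq:pgd} over a grid of exponents. They reported that $p=0.3$, $0.5$, and $0.7$ perform about equally well, that $p=0.1$ and $0.9$ come next, and that the endpoints are worst. They left the explanation of this range of good exponents as an open problem.

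We study the problem through global convergence. We say that PGD \emph{succeeds} if every trajectory from every $x_0\in K$ converges to $s$. We say that it \emph{fails} if there is a nonempty relatively open set of points $x_0\in K$ from which no trajectory converges to $s$. Write $L=\log(ed/k)$, and define the \emph{effective sparsity}
\begin{equation}\label{eq:N}\tag{N}
 N_p=\max_{\tau>0}\sum_{i:\,s_i\ne0}
 \min\Big\{\Big(\frac{|s_i|}{\tau}\Big)^{p},\Big(\frac{\tau}{|s_i|}\Big)^{2-2p}\Big\}.
\end{equation}
We prove three results, each of which holds with high probability.
\begin{enumerate}
\item For every signal and every $p\in[0,1]$, the transition from failure to success occurs at $m\asymp k+N_pL$, with absolute constants (Theorem~\ref{thm:order}). The function $p\mapsto N_p$ is log-convex, and $N_0=N_1=k$.
\item If each octave of magnitudes contains $o(k/L)$ entries, then every $p\in(0,1)$ has the same sharp threshold $m=(3+2\sqrt2)k$ (Theorem~\ref{thm:plateau}). Both endpoints need order $kL$ measurements for every signal, even from the initial point $x_0=0$ (Proposition~\ref{prop:origin}).
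\item Let $k\to\infty$ and $k/d\to0$, with arbitrary magnitudes. The threshold is $6kL$ at $p=1$ and exceeds $6.51kL$ at $p=0$. It is at most $[6-c\epsilon\log(1/\epsilon)]kL$ at $p=1-\epsilon$, for all small $\epsilon>0$ (Theorem~\ref{thm:sharp}). In this limit, therefore, neither endpoint is optimal for any signal.
\end{enumerate}

The mechanism can be read from \eqref{eq:N}. When the errors have size $\tau$, the iteration is destabilized by false entries of that size, and these must be paid for out of the $\ell_p$ budget. Erasing a true entry below $\tau$ pays for $(|s_i|/\tau)^p$ of them. Shrinking a true entry above $\tau$, at a comparable cost in squared error, pays for at most $(\tau/|s_i|)^{2-2p}$ of them. At $p=0$ every small entry counts in full, and at $p=1$ every large entry does. Only an intermediate exponent discounts both.

Section~\ref{sec:geometry} relates $N_p$ to the geometry of $K$. Section~\ref{sec:energy} introduces an energy that decreases along every trajectory and uses it to prove the first result. Sections~\ref{sec:plateau} and~\ref{sec:sharp} prove the second and third. Earlier work is discussed in Section~\ref{sec:related}, and the limits of our results in Section~\ref{sec:discussion}.

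\section{Measuring feasible errors via effective sparsity}\label{sec:geometry}

Let $S$ be the support of $s$ and $F$ its complement. Put $D=K-s$, $\Phi=A/\sqrt m$, and $M=I-\Phi^T\Phi$. In terms of the error $h_n=x_n-s$, the iteration reads $h_{n+1}\in P_D(Mh_n)$. The norm $\|\cdot\|$ is Euclidean, and $u_J$ is the vector $u$ with its entries outside $J$ set to zero. The letters $c$ and $C$ denote positive constants, absolute unless stated otherwise, that may change from line to line. We abbreviate $N_p$ to $N$.

\subsection{Basic properties}

Let $\kappa=\max_{\tau>0}\#\{i:\tau\le|s_i|\le2\tau\}$ be the largest number of entries in one octave.
\begin{enumerate}
\item We have $1\le N_p\le k$ and $N_0=N_1=k$. For $0<p<1$, equality $N_p=k$ holds only if all nonzero magnitudes are equal.
\item The function $p\mapsto N_p$ is log-convex, so its sublevel sets are intervals. Indeed, for fixed $\tau$ each term in \eqref{eq:N} is the exponential of an affine function of $p$, and log-convexity is preserved by sums and suprema.
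\item For $0<p<1$,
\begin{equation}\label{eq:octave}
 \frac\kappa2\le N_p\le\frac{\kappa}{1-2^{-p}}+\frac{\kappa}{1-2^{p-1}}\le\frac{2\kappa}{p(1-p)}.
\end{equation}
For the lower bound, place $\tau$ at the top of the fullest octave. For the upper bound, sum over the octaves below and above $\tau$.
\end{enumerate}

\subsection{The budget for false entries}

The next two propositions show that $K$ has room for about $N$ false entries at the worst scale.

\begin{proposition}\label{prop:cone}
Let $h\in D$ and $\tau>0$ satisfy $\|h\|\le\tau\sqrt N$, and let $T=\{i:|s_i|\le\tau\}$. Then $\|h_T\|_1\le4N\tau$. In particular, $\|h_F\|_1\le4\sqrt N\|h\|$ for all $h\in D$.
\end{proposition}

\begin{proof}
Put $x=s+h$. Since $t^p\ge\min(t,1)$ for $t\ge0$, we have $|s_i|^p-|x_i|^p\le|s_i|^{p-1}|h_i|$ on $S$. By \eqref{eq:N},
\[
 \sum_{i\in T}|s_i|^p\le N\tau^p,\qquad \sum_{i\notin T}|s_i|^{2p-2}\le N\tau^{2p-2}.
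\]
Feasibility of $x$ and the Cauchy--Schwarz inequality now give
\[
 \sum_{i\in T}|x_i|^p\le\sum_{i\in T}|s_i|^p+\sum_{i\notin T}|s_i|^{p-1}|h_i|\le2N\tau^p.
\]
Hence $\sum_{i\in T}|h_i|^p\le3N\tau^p$. Summing $t\le t^p+t^2$ over $t=|h_i|/\tau$, $i\in T$, proves the first claim. For the second, take $\tau=\|h\|/\sqrt N$ and note that $F\subset T$.
\end{proof}

\begin{proposition}\label{prop:room}
There are a number $\tau>0$, an integer $n\in[N/4,k]$, and a nonzero vector $u$ supported on $S$ such that
\[
 \|u\|^2\le4n\tau^2,\qquad \sum_i|s_i|^p-\sum_i|s_i+u_i|^p\ge n\tau^p.
\]
\end{proposition}

\begin{proof}
If $\kappa\ge N/4$, let $[\tau,2\tau]$ be the fullest octave, let $u=-s$ on its entries and $u=0$ elsewhere, and take $n=\kappa$.

Suppose $\kappa<N/4$, so that $N>4$. Let $\tau$ attain the maximum in \eqref{eq:N}. Write $N=N_-+N_+$ for the contributions of the entries with $|s_i|\le\tau$ and $|s_i|>\tau$. Set $u_i=-s_i$ on the former and $u_i=-\sgn(s_i)\tau(\tau/|s_i|)^{1-p}$ on the latter. Then $\|u\|^2\le N\tau^2$. By concavity of $t^p$, the budget released is at least $(N_-+pN_+)\tau^p$. This is at least $N\tau^p/2$ if $p\ge1/2$. The same holds if $p<1/2$, because then
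\[
 N_+\le\sum_{|s_i|>\tau}\tau/|s_i|\le2\kappa<N/2.
\]
Take $n=\lfloor N/2\rfloor$.
\end{proof}

\subsection{Gaussian estimates}

The Gaussian width of a compact set $U\subset\R^d$ is $\omega(U)=\mathbb E\max_{u\in U}\ip gu$, where $g$ is standard normal. We use the inequalities of \citet{Gor85,Gor88}, combined with Gaussian concentration. For $t\ge0$, each of the following holds with probability at least $1-e^{-t^2/2}$:
\begin{align}
 \max_{u\in U}\|Au\|&\le\sqrt m+\omega(U)+t
   &&\text{if $U$ lies in the unit ball},\label{eq:up}\\
 \min_{u\in U}\|Au\|&\ge\sqrt m-1-\omega(U)-t
   &&\text{if $U$ lies in the unit sphere},\label{eq:low}\\
 \min_{\|q\|=1}\max_{u\in U}\ip q{Au}&\ge\omega(U)-\sqrt m-t
   &&\text{if $U$ lies in the unit sphere}.\label{eq:minmax}
\end{align}
Splitting each $g_j$ at the level $\lambda=\sqrt{2\log(ed/n)}$ and using $\mathbb E(|g_j|-\lambda)_+^2\le e^{-\lambda^2/2}$ gives the familiar bound
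\begin{equation}\label{eq:width}
 \omega\{u:\|u\|\le1,\ \|u\|_1\le R\}\le\sqrt n+R\sqrt{2\log(ed/n)},\qquad 1\le n\le d.
\end{equation}
Finally, we need a supply of columns that are well aligned with a given direction.
\begin{itemize}
\item[(G)] Fix $\theta\in(0,1)$ and let $L\ge L_0(\theta)$. Among $d/L$ or more independent standard normal variables, at least $2kL$ exceed $\sqrt{2\theta L}$, except with probability $e^{-kL}$.
\end{itemize}
Indeed, for large $L$ the expected number of exceedances is at least $ke^{(1-\theta)L-1}/L^2\ge8kL$, and Chernoff's bound applies.

\section{Locating the threshold via a two-point energy}\label{sec:energy}

\subsection{PGD as alternating minimization}

With step size $1/m$, the least squares objective need not decrease along \eqref{eq:pgd}. We use instead the symmetric function
\[
 E(h,h')=\tfrac12\|h\|^2+\tfrac12\|h'\|^2-\ip h{Mh'}
 =\tfrac12\|h-h'\|^2+\ip{\Phi h}{\Phi h'}.
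\]
It is the analogue of the classical Lyapunov function for synchronous threshold networks \citep{GFP85,MW89}. Note that
\begin{equation}\label{eq:Eab}
 E(a+b,a-b)=2\|b\|^2+\|\Phi a\|^2-\|\Phi b\|^2.
\end{equation}
Call $(h,h')$ a \emph{cycle} if $h\in P_D(Mh')$ and $h'\in P_D(Mh)$. The case $h=h'$ is allowed.

\begin{proposition}\label{prop:energy}
\textup{(a)} If $E(h,h')<0$ for some $h,h'\in D$, then no trajectory from $s+h$ converges to $s$, and PGD fails.

\textup{(b)} If $p>0$ and $(0,0)$ is the only cycle, then PGD succeeds.
\end{proposition}

\begin{proof}
The set $P_D(Mh)$ consists of the minimizers of $E(h,\cdot)$ on $D$. By symmetry of $E$, the sequence $E(h_n,h_{n+1})$ is therefore nonincreasing.

(a) If $h_0=h$, the sequence starts at or below $E(h,h')<0$, so it cannot tend to $E(0,0)=0$. The hypothesis persists under small changes of $h$.

(b) Here $D$ is compact. Let $h$ be a cluster point of a trajectory, and pass to a subsequence along which $(h_{n-1},h_n,h_{n+1})\to(h^-,h,h^+)$. Then $h$ minimizes $E(h^-,\cdot)$, and $h^+$ minimizes $E(h,\cdot)$. Since the energies converge, $E(h,h^-)=E(h,h^+)$, so $h^-$ also minimizes $E(h,\cdot)$. Thus $(h,h^-)$ is a cycle, and $h=0$.
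\end{proof}

One obstruction is common to all exponents. Let $V$ be the $(k-1)$-dimensional space of vectors $v$ supported on $S$ with $\sum_{i\in S}\sgn(s_i)|s_i|^{p-1}v_i=0$. By concavity, $\pm v\in D$ for all small $v\in V$. Taking $a=0$ and $b=v$ in \eqref{eq:Eab} shows that
\begin{equation}\label{eq:local}
 \text{PGD fails if the operator norm of $\Phi$ on $V$ exceeds $\sqrt2$.}
\end{equation}

\subsection{The order of the threshold}

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that, for every $s\ne0$ and every $p\in[0,1]$, each of the following holds with probability at least $1-Ce^{-cm}$.
\begin{enumerate}
\item[\textup{(a)}] If $m\ge C(k+N_pL)$, then PGD succeeds, and $\|h_{n+1}\|\le\frac12\|h_n\|$ along every trajectory.
\item[\textup{(b)}] If $m\le c(k+N_pL)$, then PGD fails.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We combine Proposition~\ref{prop:cone} with the argument of \citet{ORS18}. Let $U$ be the set of unit vectors with $\|u_F\|_1\le12\sqrt N$. By \eqref{eq:width} and $N\log(k/N)\le k$,
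\[
 \omega(U)\le\sqrt k+\sqrt N+12\sqrt{2N\log(ed/N)}\le C\sqrt{k+NL}.
\]
Apply \eqref{eq:up} and \eqref{eq:low} with $t=\sqrt m/100$. If the constant in (a) is large enough, then $|\ip u{Mu}|\le1/20$ on $U$.

Now let $u,v$ be normalized elements of $D$. The vectors $2u\pm v$ have norm at least $1$, so by Proposition~\ref{prop:cone} their normalizations lie in $U$. Polarization gives
\[
 8\ip u{Mv}\le\tfrac1{20}\big(\|2u+v\|^2+\|2u-v\|^2\big)=\tfrac12.
\]
If $h^+\in P_D(Mh)$, comparison with $0\in D$ yields
\begin{equation}\label{eq:basic}
 \|h^+\|^2\le2\ip{h^+}{Mh}.
\end{equation}
Hence $\|h^+\|\le\|h\|/8$ for all $h\in D$.

(b) Suppose first that $m\le k/100$. The first row of $A$, restricted to $V$, has squared norm $\chi^2_{k-1}$. This exceeds $2m$ with the stated probability, and \eqref{eq:local} applies. If $c$ is small enough, the only remaining case is that $L$ exceeds a large constant and $m\le NL/72$.

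Take $\tau,n,u$ from Proposition~\ref{prop:room}, so that $m\le nL/18$. With the stated probability, $R=\|\Phi u\|$ satisfies $0<R\le2\|u\|$. Then $t=R/(4\sqrt n)\le\tau$. The vector $q=\Phi u/R$ is independent of the columns $A_j$, $j\in F$. By (G), we can choose $n$ of these columns with $\ip{A_j}q\ge\sqrt L$. Let $v$ equal $-t$ on the chosen indices and zero elsewhere. Both $u$ and $u+v$ lie in $D$, and
\begin{equation}\label{eq:negative}
 E(u,u+v)\le\frac{nt^2}2+R^2-ntR\sqrt{\frac Lm}
 =R^2\Big(\frac{33}{32}-\frac14\sqrt{\frac{nL}m}\Big)<0.
\end{equation}
Proposition~\ref{prop:energy}(a) completes the proof.
\end{proof}

\subsection{The endpoints, started from the origin}

At the endpoints, the lower bound also holds for the initial point used in practice.

\begin{proposition}\label{prop:origin}
Let $p\in\{0,1\}$, $L\ge C$, and $m\le ckL$. With probability at least $1-Ce^{-cm}$, no trajectory from $x_0=0$ converges to $s$. For $p=1$ the same is true of every $x_0\in K\setminus\{s\}$.
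\end{proposition}

\begin{proof}
For $p=0$, use \eqref{eq:negative} with $u=-s$ and $n=k$. Feasibility places no restriction on $t$ in this case.

Let $p=1$. Put $J=\lceil kL\rceil\ge m$, and let $U$ be the set of $J$-sparse unit vectors. By (G), $\omega(U)\ge\frac34\sqrt{JL}$. Write $A_S$ for the submatrix of columns indexed by $S$. By \eqref{eq:up} and \eqref{eq:minmax}, with the stated probability,
\begin{equation}\label{eq:quotient}
 \|A_S\|\le\sqrt k+2\sqrt m,\qquad
 \min_{\|q\|=1}\max_{u\in U}\ip{A^Tq}u\ge\tfrac34\sqrt{JL}-2\sqrt m.
\end{equation}
Suppose $h_0\ne0$ and $h_n\to0$. An error with $\Phi h_n=0$ is a fixed point of the iteration, so it must be zero. Hence there is a step at which $r=\Phi h_n\ne0$ and $x_{n+1}$ has no zero entry on $S$: take $n$ large, or take the last $n$ with $h_n\ne0$.

Put $g=\Phi^Tr$ and $\Delta=h_{n+1}-h_n$. Convexity of $K$ gives $\ip g\Delta\le-\|\Delta\|^2$. By Proposition~\ref{prop:energy}(a),
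\[
 0\le E(h_n,h_{n+1})=\tfrac12\|\Delta\|^2+\|r\|^2+\ip g\Delta\le\|r\|^2-\tfrac12\|\Delta\|^2.
\]
Projection onto $K$ is soft thresholding at some level $\tau\ge0$. So the entries of $g+\Delta$ have modulus at most $\tau$, with equality on $S$.

Let $q=r/\|r\|$ and $\lambda=\tau\sqrt m/\|r\|$. Then $A^Tq$ is within distance $\sqrt{2m}$ of a vector whose entries have modulus at most $\lambda$, with equality on $S$. Restricting to $S$ gives $\lambda\sqrt k\le\sqrt k+4\sqrt m$, and hence $\lambda\le\frac12\sqrt L$. Consequently
\[
 \max_{u\in U}\ip{A^Tq}u\le\tfrac12\sqrt{JL}+\sqrt{2m},
\]
which contradicts \eqref{eq:quotient} when $L$ is large.
\end{proof}

\begin{remark}\label{rem:geometric}
Let the nonzero magnitudes be $R^{-i/k}$, $1\le i\le k$, so that $\kappa\le1+k/\log_2R$. If $R=ed/k$ and $k\ge L$, then $Ck/[p(1-p)]$ measurements suffice by \eqref{eq:octave}, while both endpoints need $ckL$. The advantage of intermediate exponents is thus unbounded, also from the origin. If $1\ll\log R\ll k$, summing the two geometric series gives
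\[
 N_p\sim\frac{k}{\log R}\Big(\frac1p+\frac1{2-2p}\Big).
\]
At $p=0.1,\,0.3,\,0.5,\,0.7,\,0.9$ the last factor is about $10.6,\,4.0,\,3.0,\,3.1,\,6.1$.
\end{remark}

\section{Identifying the plateau via cycles ($0<p<1$)}\label{sec:plateau}

When $N_pL=o(k)$, Theorem~\ref{thm:order} leaves only the term $k$. We now show that the obstruction \eqref{eq:local} is then the only one. The difficulty is the factor $2$ in \eqref{eq:basic}, which is caused by non-convexity. We confine this factor to a part of the error that has negligible Gaussian width.

\begin{theorem}\label{thm:plateau}
Fix $p\in(0,1)$. Consider a sequence of problems with $\kappa L=o(k)$ and $m/k\to\alpha\in(0,\infty)$. With probability tending to one, PGD succeeds if $\alpha>3+2\sqrt2$ and fails if $\alpha<3+2\sqrt2$.
\end{theorem}

For example, the signals of Remark~\ref{rem:geometric} qualify when $L=o(\min\{k,\log R\})$.

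\begin{proof}
The hypothesis forces $k\to\infty$. Put $\beta=\alpha^{-1/2}$. The operator norm of $\Phi$ on $V$ tends to $1+\beta$ in probability \citep{Gem80}. So \eqref{eq:local} gives failure when $\alpha<3+2\sqrt2$.

Suppose $\alpha>3+2\sqrt2$, that is, $2\beta+\beta^2<1$. By Proposition~\ref{prop:energy}(b), it suffices to exclude a cycle $(h,h')$ with $\rho=\max(\|h\|,\|h'\|)>0$. Fix a small $\delta\in(0,1/2)$ and an integer $B$ with $2^{B(1-p)}\ge3/\delta$. Put $a=(h+h')/2$ and $b=(h-h')/2$.

\emph{Step 1: a set of nearly unconstrained coordinates.}
Let $\tau=\rho/\sqrt N$ and $n=\lceil N\rceil$. List the indices with
\[
 |s_i|>\tau,\qquad |h_i|\le\tau/2,\qquad |h'_i|\le\tau/2
\]
in increasing order of $|s_i|$. Let $I$ consist of the first $n$ of them, and let $G$ consist of those after the first $(2B+1)n$. The set $G$ may be empty. We claim the following.
\begin{itemize}
\item[($*$)] If $z\in\{s,s+h,s+h'\}$ and $v$ is supported on $G$ with $\|v\|\le\rho$, then $z+v+r\in K$ for some $r$ supported on $I$ with $\|r\|\le\delta\|v\|$.
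\end{itemize}
We may assume $G\ne\emptyset$. Put $\sigma=\max_{i\in I}|s_i|$. Since $2n\ge\kappa$, the magnitudes at least double every $2n$ places in the list. Thus $|s_i|\ge2^B\sigma$ on $G$, and \eqref{eq:N} gives $\sum_{i\in G}|s_i|^{2p-2}\le N(2^B\sigma)^{2p-2}$.

On the listed indices, $\frac12|s_i|\le|z_i|\le\frac32|s_i|$. By concavity, adding $v$ to $z$ increases $\sum_i|z_i|^p$ by at most
\[
 p\sum_{i\in G}|z_i|^{p-1}|v_i|\le2p\sqrt N(2^B\sigma)^{p-1}\|v\|.
\]
Let $r$ move each coordinate in $I$ toward zero by $\delta\|v\|/\sqrt n$, which is less than $\tau/2$. This decreases the sum by at least $\frac23p\delta\sqrt N\sigma^{p-1}\|v\|$. The choice of $B$ proves ($*$).

\emph{Step 2: the action of $\Phi$.}
Let $J$ be the complement of $G$. It contains at most $8N+(2B+1)n$ indices with $|s_i|>\tau$. By Proposition~\ref{prop:cone}, each $u\in\{h,h',a,b\}$ therefore satisfies $\|u_J\|_1\le C'\sqrt N\rho$, where $C'$ depends only on $p$ and $\delta$.

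Let $U_t$ be the set of vectors $u'+u''$ in the unit ball such that $u'$ is supported on $S$, $\|u'\|\le t$, $\|u''\|\le1$, and $\|u''\|_1\le C'\sqrt N/\delta$. These sets do not depend on $A$ or on the cycle. By \eqref{eq:octave} we have $N\log(ed/N)=o(k)$, so \eqref{eq:width} gives $\omega(U_t)\le(t+o(1))\sqrt k$.

Apply \eqref{eq:up} to $U_t$ and \eqref{eq:low} to its unit vectors, for the finitely many multiples $t$ of $\delta$ in $[0,1+\delta]$. Evaluating the resulting bounds at $u/\max(\|u\|,\delta\rho)$ shows that, with probability tending to one and for all cycles at once,
\begin{equation}\label{eq:refined}
 \big|\|\Phi u\|-\|u\|\big|\le\beta\|u_G\|+2\delta\rho,\qquad u\in\{h,h',a,b\}.
\end{equation}
We may also assume $\|A_S\|\le2\sqrt m$. Then $\|(Mh)_S\|$ and $\|(Mh')_S\|$ are at most $C\rho$.

Define
\[
 Q(u)=\|u_G\|^2+\tfrac12\|u_J\|^2=\tfrac12\big(\|u\|^2+\|u_G\|^2\big).
\]
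Since $Q(u)\ge\|u\|\|u_G\|\ge\|u_G\|^2$, inequality \eqref{eq:refined} implies
\begin{equation}\label{eq:Qupper}
 |\ip u{Mu}|\le(2\beta+\beta^2)Q(u)+C\delta\rho^2,\qquad u\in\{a,b\}.
\end{equation}

\emph{Step 3: optimality of the projections.}
The point $h$ is a nearest point of $D$ to $Mh'$. Compare it first with the point $h_G+r$ that ($*$) provides for $z=s$ and $v=h_G$. Expanding the squared distances gives
\[
 \ip{h_J}{Mh'}\ge\tfrac12\|h_J\|^2-C\delta\rho^2.
\]
Compare it next with the point $h-th_G+r$ provided for $z=s+h$ and $v=-th_G$. Dividing by $t$ and letting $t\downarrow0$ gives
\[
 \ip{h_G}{Mh'}\ge\|h_G\|^2-C\delta\rho^2.
\]
Thus $\ip h{Mh'}\ge Q(h)-C\delta\rho^2$, and the same holds with $h$ and $h'$ exchanged. Averaging the two inequalities,
\[
 \ip a{Ma}-\ip b{Mb}=\ip h{Mh'}\ge Q(a)+Q(b)-C\delta\rho^2.
\]
Together with \eqref{eq:Qupper} and $Q(a)+Q(b)\ge\rho^2/4$, this yields $1-2\beta-\beta^2\le C\delta$. The constant is absolute, so we have a contradiction for small $\delta$.
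\end{proof}

\section{Beating both endpoints via sharp constants}\label{sec:sharp}

If the nonzero entries of $s$ are standard normal, as in the experiments of \citet{WLX22}, then $N_p$ is of order $k$ for every $p$. Comparing exponents then requires sharp constants. Throughout this section we consider an arbitrary sequence of signals with
\begin{equation}\label{eq:regime}
 k\to\infty,\qquad k/d\to0,\qquad \frac m{kL}\to\alpha\in(0,\infty),
\end{equation}
and we put $w=\sqrt{2/\alpha}$.

\begin{theorem}\label{thm:sharp}
There are absolute constants $\epsilon_0,c_0>0$ such that, under \eqref{eq:regime}, the following hold with probability tending to one.
\begin{enumerate}
\item[\textup{(a)}] For $p=0$, PGD fails if $\alpha<2/(1-\log2)=6.517\ldots$
\item[\textup{(b)}] For $p=1$, PGD fails if $\alpha<6$ and succeeds if $\alpha>6$.
\item[\textup{(c)}] For $p=1-\epsilon$ with fixed $\epsilon\in(0,\epsilon_0]$, PGD succeeds if $\alpha\ge6-c_0\epsilon\log(1/\epsilon)$.
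\end{enumerate}
In the cases of success, convergence is linear at a rate that does not depend on the dimensions or the signal.
\end{theorem}

The proof occupies the rest of the section.

\subsection{Failure at the endpoints}

Here $o(1)$ denotes a quantity that tends to zero in probability.

\paragraph{The case $p=0$.}
We have $w^2>1-\log2$. By \eqref{eq:Eab},
\[
 E(tv-s,-tv-s)=\|\Phi s\|^2+t^2\big(2\|v\|^2-\|\Phi v\|^2\big).
\]
So it suffices to find a $k$-sparse unit vector $v$ with $\|\Phi v\|^2>2$ and to take $t$ large. We build $v$ in stages. Put
\[
 \lambda_j=1+\frac jB,\qquad
 \nu_j=\frac{(\lambda_j-\lambda_{j-1})(1-1/\lambda_j)}{\theta w^2}.
\]
Since $\int_1^2(1-1/\lambda)\,d\lambda=1-\log2$, we can fix an integer $B$ and $\theta<1$ such that $\sum_{j=1}^{B+1}\nu_j<1$. Split $F$ into $B+2$ nearly equal groups, and let $v_0$ be a coordinate vector from the first group.

Suppose that the unit vector $v_{j-1}$ has been built from the first $j$ groups and satisfies $\|\Phi v_{j-1}\|^2\ge\lambda_{j-1}-o(1)$. This holds for $j=1$. Let $q$ be the direction of $\Phi v_{j-1}$. By (G), the next group contains $\lceil\nu_jk\rceil$ columns with $\ip{A_i}q\ge\sqrt{2\theta L}$. Take the first such columns, and let $f$ be the normalized indicator of their indices. Then $\ip{\Phi f}q\ge w\sqrt{\theta\nu_j}-o(1)$. The selection is independent of the components of the columns orthogonal to $q$, so the component of $\Phi f$ orthogonal to $q$ has norm $1+o(1)$.

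Up to $o(1)$, the norm of $\Phi$ on the span of $v_{j-1}$ and $f$ is therefore at least the norm of
\[
 \begin{pmatrix}\sqrt{\lambda_{j-1}}&w\sqrt{\theta\nu_j}\\0&1\end{pmatrix}.
\]
By the choice of $\nu_j$, the squared singular values of this matrix are $\lambda_j$ and $\lambda_{j-1}/\lambda_j$. This yields $v_j$. The final vector $v_{B+1}$ is $k$-sparse for large $k$, and $\lambda_{B+1}>2$. Part (a) follows.

\paragraph{The case $p=1$.}
Let $\alpha<6$, and fix $\theta<1$ and $\mu$ with $1/\sqrt3<\mu<w\sqrt\theta$. Let $\varphi=-\sgn(s)/\sqrt k$, and let $f$ be a fixed unit vector supported on $S$ and orthogonal to $\varphi$. The vectors $\Phi\varphi$ and $\Phi f$ are within $o(1)$ of an orthonormal pair $q_1,q_2$ that depends only on $A_S$. Put $q_\pm=(-q_1\pm\sqrt2q_2)/\sqrt3$.

Split $F$ into two halves, one for each sign. In each half use (G) to select the first $\lceil kL\rceil$ columns with $\ip{A_i}{q_\pm}\ge\sqrt{2\theta L}$. Let $v_\pm$ be the multiple of the indicator of these columns for which $\ip{\Phi v_\pm}{q_\pm}=\mu$. Eventually $\|v_\pm\|_1\le\sqrt k$, and hence $\|v_\pm\|\le L^{-1/2}$. By the same independence as above, $\Phi v_\pm=\mu q_\pm+o(1)$.

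Set $h_\pm=\varphi\pm\mu\sqrt{2/3}\,f+v_\pm$. Small positive multiples of $h_\pm$ lie in $D$, and \eqref{eq:Eab} gives
\[
 E(h_+,h_-)=\frac{4\mu^2}3+\Big(1-\frac\mu{\sqrt3}\Big)^2-\frac{8\mu^2}3+o(1)
 =(1-\sqrt3\mu)\Big(1+\frac\mu{\sqrt3}\Big)+o(1).
\]
The limit is negative. Since $E$ is homogeneous of degree two, PGD fails.

\subsection{Approximating $\Phi$ by an isometry}

Write $\ell(u)=\|u_F\|_1/\sqrt k$. Gordon's inequalities say, roughly, that $\Phi$ changes the length of a single vector $u$ by at most $w\ell(u)$. Applying this to $a$ and $b$ separately in \eqref{eq:Eab} loses a constant factor. We need the following joint version.

\begin{proposition}\label{prop:isometry}
Assume \eqref{eq:regime} and fix $\delta>0$. With probability tending to one, for all $u_1,u_2,u_3\in\R^d$ there is a linear isometry $O$ from their span into $\R^m$ such that
\[
 \sum_i\|(\Phi-O)u_i\|^2\le w^2\sum_i\ell(u_i)^2+\delta\sum_i\big(\|u_i\|^2+\ell(u_i)^2\big).
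\]
\end{proposition}

\begin{proof}
By homogeneity, assume that the last sum equals $1$. Write $\ell_i=\ell(u_i)$ and fix a small $\eta\in(0,1)$. In this proof constants may depend on $w$, and $C_\eta$ may also depend on $\eta$.

\emph{Step 1: rounding.}
Round every entry toward zero to a multiple of $\eta/\sqrt k$, and write $u_i=\bar u_i+r_i$. Then $\ell(\bar u_i)+\ell(r_i)=\ell_i$ and $\|r_i\|^2\le\eta^2+\eta\ell_i\le2\eta$. By \eqref{eq:width}, the set $\{r:\|r\|^2\le2\eta,\ \ell(r)\le\lambda\}$ has width at most $2\sqrt{2\eta k}+\lambda\sqrt{2kL}$. Apply \eqref{eq:up}, after rescaling, for the multiples $\lambda$ of $\eta$ in $[0,2]$. With probability tending to one, all remainders satisfy
\begin{equation}\label{eq:remainder}
 \|\Phi r_i\|\le w\ell(r_i)+C\sqrt\eta.
\end{equation}

\emph{Step 2: the isometry.}
Let $S'$ consist of $S$ and the at most $\eta^2k$ indices at which some $u_i$ exceeds $1/(\eta\sqrt k)$ in modulus. Group the remaining indices by the value of the triple $(\bar u_1,\bar u_2,\bar u_3)$, and discard the group on which it vanishes. This gives classes $J_1,\dots,J_B$, with $B\le C_\eta$ and total size at most $3k/\eta$.

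Write $|J_j|=\nu_jk$, and let $x_{ij}/\sqrt k$ be the value of $\bar u_i$ on $J_j$. Number the classes so that the weights
\[
 \mu_j=\sum_i\ell_i|x_{ij}|
\]
are nonincreasing. Note that $\mu_j\le3/\eta$.

Form an orthonormal list as follows. Begin with a basis of the span of the vectors $(\bar u_i)_{S'}$, chosen by a fixed rule. Then append the normalized indicators $f_1,\dots,f_B$ of the classes. Let $O$ send this list to the Gram--Schmidt orthonormalization of its image under $\Phi$, and extend $O$ isometrically so that its domain contains the $r_i$. Let $\xi_0^2$ be the sum of $\|(\Phi-O)f\|^2$ over the initial basis vectors $f$, and put $\xi_j=\|(\Phi-O)f_j\|$.

\emph{Step 3: a union bound over initial segments.}
We claim that with probability tending to one, for all lists and all $0\le l\le B$,
\begin{equation}\label{eq:prefix}
 \xi_0^2+\sum_{j=1}^l\xi_j^2\le w^2\sum_{j=1}^l\nu_j+C\eta^2.
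\end{equation}
For a fixed initial segment, the images under $A$ are independent standard normal vectors. By Bartlett's decomposition, $m$ times the left side has the law of
\[
 \sum_{i}\big[\chi^2_{i-1}+(\chi_{m-i+1}-\sqrt m)^2\big],
\]
where $i$ runs over the positions in the segment and all variables are independent. The square root of this sum is a $1$-Lipschitz function of a standard normal vector, with mean at most $C_\eta$. It therefore exceeds $C_\eta+t$ with probability at most $e^{-t^2/2}$.

The segment is determined by $S'$, the vectors $(\bar u_i)_{S'}$, and $J_1,\dots,J_l$. Given $S'$, there are at most $e^{C_\eta k}$ choices for these vectors, because after rescaling they are integer points of norm at most $\sqrt k/\eta$ in dimension at most $2k$. Also $\binom dn\le e^{nL+k}$ for every $n$. Hence the number of segments with $|J_1|+\dots+|J_l|=n$ is at most $\exp[(n+\eta^2k)L+C_\eta k]$.

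Take $t^2=2(n+2\eta^2k)L$ and sum over $n\le3k/\eta$. The total probability of an exception is at most $\exp(-\eta^2kL+C_\eta k)\to0$. Since $2kL/m\to w^2$, this proves \eqref{eq:prefix}.

\emph{Step 4: conclusion.}
From \eqref{eq:prefix} we get $\xi_0\le C\eta$. Because the weights are nonincreasing, summation by parts also gives
\[
 \sum_{j\ge1}\mu_j\xi_j^2\le w^2\sum_{j\ge1}\mu_j\nu_j+C\eta.
\]
By \eqref{eq:remainder} and the triangle inequality, $\|(\Phi-O)u_i\|\le Y_i+C\sqrt\eta$, where
\[
 Y_i=\sum_{j\ge1}|x_{ij}|\sqrt{\nu_j}\,\xi_j+w\ell(r_i).
\]
Since $\sum_j|x_{ij}|\nu_j+\ell(r_i)\le\ell_i$, the Cauchy--Schwarz inequality gives
\[
 Y_i^2\le\ell_i\Big[\sum_{j\ge1}|x_{ij}|\xi_j^2+w^2\ell(r_i)\Big].
\]
Summing over $i$,
\[
 \sum_iY_i^2\le w^2\sum_j\mu_j\nu_j+w^2\sum_i\ell_i\ell(r_i)+C\eta\le w^2\sum_i\ell_i^2+C\eta.
\]
The proposition follows when $\eta$ is small enough.
\end{proof}

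\subsection{A lower bound on the energy}

In the construction for $p=1$, the off-support parts $v_\pm$ are spread over many small entries. The quantity
\[
 \Gamma(u)=\sum_{j\in F}\min\big(u_j^2,\,|u_j|/\sqrt k\big)
\]
measures the departure from such a configuration. The next bound shows that the construction is extremal and that any departure raises the energy.

\begin{proposition}\label{prop:margin}
There is an absolute constant $c_1\in(0,1/4)$ with the following property. Suppose that $w^2\le\frac13+c_1$ and that the conclusion of Proposition~\ref{prop:isometry} holds with some $\delta\le c_1$. Let $u,v$ be unit vectors such that
\[
 \ell(u)\le\ip\varphi u+\beta,\qquad \ell(v)\le\ip\varphi v+\beta',
\]
where $\varphi$ is supported on $S$, $\|\varphi\|\le1$, and $\beta,\beta'\in[0,c_1]$. Put $\Gamma=\Gamma(u)+\Gamma(v)$ and
\[
 \Theta=\sqrt3\,w\,\big[\|\varphi\|(1-c_1\Gamma)+0.998(\beta+\beta')\big].
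\]
If $\Theta\le1$, then
\[
 1-\ip u{Mv}=E(u,v)\ge\min\{c_1,(1-\Theta)/3\}-C\sqrt\delta.
\]
\end{proposition}

\begin{proof}
Put $\lambda=\ip\varphi u+\beta$ and $\lambda'=\ip\varphi v+\beta'$. Both lie in $[0,2]$. For an isometry $O$ supplied by Proposition~\ref{prop:isometry}, write $z_x=(\Phi-O)x$.

\emph{Case 1: $\ip uv\le0.01$.}
Here $\|\lambda u+\lambda'v\|^2\le1.01(\lambda^2+\lambda'^2)$. From the identity
\[
 \lambda^2+\lambda'^2=\ip\varphi{\lambda u+\lambda'v}+\lambda\beta+\lambda'\beta'
\]
we obtain $(\lambda^2+\lambda'^2)^{1/2}\le\sqrt{1.01}+2c_1$. Apply Proposition~\ref{prop:isometry} to $u,v,0$. For small $c_1$ it gives $\|z_u\|^2+\|z_v\|^2\le0.34$. Therefore
\[
 \ip u{Mv}\le\|z_u\|+\|z_v\|+\|z_u\|\|z_v\|\le\sqrt{0.68}+0.17<0.995.
\]

\emph{Case 2: $\ip uv>0.01$.}
The vectors $a=(u+v)/2$ and $b=(u-v)/2$ are orthogonal, with $\|a\|^2>0.505$ and $\|b\|^2\le0.99\|a\|^2$. Let
\[
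 g_j=\sgn(u_j)\min(|u_j|,|v_j|)\quad\text{if $j\in F$ and $u_jv_j<0$},
\]
and let $g_j=0$ otherwise. Put
\[
 f=0.005\,g,\qquad \bar\lambda=\frac{\lambda+\lambda'}2,\qquad \Delta=\frac{\lambda-\lambda'}2,\qquad t=\frac{\ell(f)}{\bar\lambda}\le0.005,
\]
with $t=0$ if $\bar\lambda=0$. On $F$, both $|u_j|$ and $|v_j|$ are at most $2|a_j|+|g_j|$. Hence
\begin{equation}\label{eq:Gamma}
 \Gamma\le32\|a_F\|^2+4\ell(g)\le C(\|a_F\|^2+t).
\end{equation}

Let $X^2=\bar\lambda^2+\Delta^2/(1-t)$. We claim that for a suitable isometry,
\begin{equation}\label{eq:zazb}
 \frac2{1-t}\|z_a\|^2+2\|z_b\|^2\le2w^2X^2+C\sqrt\delta.
\end{equation}
If $t<\sqrt\delta$, this follows from Proposition~\ref{prop:isometry} applied to $u,v,0$. Otherwise apply it to
\[
 \frac{u-f}{\sqrt{1-t}},\qquad \frac{v+f}{\sqrt{1-t}},\qquad \sqrt{\frac2t}\,f.
\]
We have $\ell(u-f)\le\lambda-t\bar\lambda$, $\ell(v+f)\le\lambda'-t\bar\lambda$, and $\ell(f)=t\bar\lambda$. So the right side in that proposition is at most $2w^2X^2+C\sqrt\delta$. Its left side is
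\[
 \frac{2\|z_a\|^2+2\|z_b-z_f\|^2}{1-t}+\frac2t\|z_f\|^2\ge\frac2{1-t}\|z_a\|^2+2\|z_b\|^2,
\]
which proves the claim.

The triangle and Cauchy--Schwarz inequalities give
\[
 \|\Phi b\|^2\le2\|b\|^2+2\|z_b\|^2,\qquad
 \|a\|^2\le\frac{3-t}2\Big(\|\Phi a\|^2+\frac2{1-t}\|z_a\|^2\Big).
\]
Inserting these and \eqref{eq:zazb} into \eqref{eq:Eab}, we find
\begin{equation}\label{eq:Elower}
 E(u,v)\ge\frac{2\|a\|^2}{3-t}\Big[1-3w^2\Big(1-\frac t3\Big)\frac{X^2}{\|a\|^2}\Big]-C\sqrt\delta.
\end{equation}

It remains to bound $X$. Let $X_0^2=\ip\varphi a^2+\ip\varphi b^2/(1-t)$. Since $2(1-t)\|a\|^2>1.0049$, the triangle inequality gives
\[
 X\le X_0+\frac{\beta+\beta'}{\sqrt{2(1-t)}}\le X_0+0.998(\beta+\beta')\|a\|.
\]
Put $q=\|b\|^2/[(1-t)\|a\|^2]\le0.995$. Bessel's inequality for the orthogonal vectors $a,b$, followed by $|\ip\varphi a|\le\|\varphi\|\|a_S\|$, yields
\[
 X_0^2\le(1-q)\ip\varphi a^2+q\|\varphi\|^2\|a\|^2
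 \le\|\varphi\|^2\|a\|^2\big(1-0.005\|a_F\|^2\big).
\]
By \eqref{eq:Gamma}, $[(1-t/3)(1-0.005\|a_F\|^2)]^{1/2}\le1-c_1\Gamma$ if $c_1$ is small. So the bracket in \eqref{eq:Elower} is at least $1-\Theta^2\ge1-\Theta$. The factor in front of it is at least $1/3$.
\end{proof}

\subsection{Convex case ($p=1$)}

Let $\alpha>6$ and $\varphi=-\sgn(s)/\sqrt k$. Every $h\in D$ satisfies $\ell(h)\le\ip\varphi h$. Proposition~\ref{prop:margin} therefore applies to any two normalized elements of $D$, with $\beta=\beta'=0$ and $\Theta\le\sqrt{6/\alpha}<1$. For small $\delta$ it gives $\ip u{Mv}\le\rho$, where $\rho<1$ depends only on $\alpha$. Since $D$ is convex and contains $0$,
\[
 \|h_{n+1}\|^2\le\ip{h_{n+1}}{Mh_n}\le\rho\|h_{n+1}\|\|h_n\|.
\]
This completes the proof of part (b).

\subsection{Non-convex case ($p=1-\epsilon$)}

Two effects of size $\gamma=\epsilon\log(1/\epsilon)$ compete here. Small false entries become more expensive than in the $\ell_1$ ball, which helps for both $u$ and $v$ in Proposition~\ref{prop:margin}. Non-convexity hurts, but only for one of them.

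In this subsection $o(1)$ denotes a quantity bounded in modulus by a function of $\epsilon$ alone that vanishes as $\epsilon\downarrow0$. Let $\epsilon$ be small and $\alpha\ge6-\gamma/1000$. Work on the event of Proposition~\ref{prop:isometry} with $\delta=\epsilon^2$. For $h\in D$ and $h^+\in P_D(Mh)$, we show that
\begin{equation}\label{eq:contraction}
 \|h^+\|\le(1-c\gamma)\|h\|.
\end{equation}
We may assume $\|h^+\|\ge\|h\|/2>0$. Propositions~\ref{prop:cone} and~\ref{prop:isometry} give $\ell(g)\le4\|g\|$ and $\|\Phi g\|\le C\|g\|$ for $g\in D$. So \eqref{eq:basic} implies $\|h^+\|\le C\|h\|$. Rescaling $s$, $h$, and $h^+$ together, we may assume that both errors have norm in $[1/C,1]$.

\paragraph{The gain from the budget.}
Put $\eta=[\log(1/\epsilon)]^{-1/4}$ and $\zeta=\epsilon/\eta$. We use two scalar inequalities:
\begin{align}
 t&\le\zeta^\epsilon t^p+\epsilon t^2+\eta\min(t^2,t), && t\ge0,\label{eq:scalar1}\\
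 |1+t|^p&\ge1+pt-\epsilon t^2, && t\in\R.\label{eq:scalar2}
\end{align}
For the first, note that $t-\zeta^\epsilon t^p\le\epsilon t\log(t/\zeta)$. The logarithm is at most $t/\zeta$ when $t\le1$, and at most $t+1/\zeta$ when $t>1$. In the second, the right side is nonpositive for $t\le-1$. For $t>-1$ we have
\[
 (1+t)^p\ge\frac{1+t}{1+\epsilon t}\ge(1+t)(1-\epsilon t).
\]

Let $T=\{i\in S:\sqrt k|s_i|\le\eta\}$ and $\pi=|T|/k$. Define
\[
 \varphi_i=-\frac{p\,\sgn(s_i)}{\sqrt k}\Big(\frac{\zeta}{\sqrt k|s_i|}\Big)^{\epsilon}
 \quad\text{for }i\in S\setminus T,
\]
and $\varphi_i=0$ otherwise. Then
\begin{equation}\label{eq:phi}
 \|\varphi\|\le\sqrt{1-\pi}\,(\epsilon/\eta^2)^\epsilon\le(1-\pi/2)\big[1-(1-o(1))\gamma\big].
\end{equation}
Let $g\in\{h,h^+\}$. Sum \eqref{eq:scalar1} over $t=\sqrt k|g_j|$, $j\in F$, and use the feasibility of $s+g$:
\[
 \ell(g)\le\frac{\zeta^\epsilon}k\sum_{i\in S}\Big(|\sqrt k\,s_i|^p-|\sqrt k\,(s_i+g_i)|^p\Big)+\epsilon+\eta\Gamma(g).
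\]
The terms with $i\in T$ are at most $\eta^p$. To the others apply \eqref{eq:scalar2} with $t=g_i/s_i$. The result is
\begin{equation}\label{eq:budget}
 \ell(g)-\ip\varphi g\le\eta^p\pi+2\epsilon\eta^{-2}+\eta\Gamma(g)
 =o(1)\big[\pi+\gamma+\Gamma(g)\big].
\end{equation}

\paragraph{The loss from non-convexity.}
The segment from $x=s+h^+$ to $s$ may leave $K$. We move instead along a segment in the coordinates $\psi(t)=\sgn(t)|t|^p$, in which $K$ is an $\ell_1$ ball. Define $x'\in K$ by
\[
 \psi(x'_i)=(1-\epsilon)\psi(x_i)+\epsilon\psi(s_i),
\]
and put $\tilde h=(x-x')/\epsilon$. We claim that
\begin{equation}\label{eq:ratio}
 \tilde h_i=\mu_ih_i^+\quad\text{with}\quad 1-\gamma-C\epsilon\le\mu_i\le1+C\epsilon.
\end{equation}
We may assume $x_i\ne s_i$. Let $I$ be the interval between $\psi(x_i)$ and $\psi(s_i)$, and let $I'$ be its subinterval between $\psi(x_i)$ and $\psi(x'_i)$. The derivative of $\psi^{-1}$ is $|t|^q/p$, where $q=\epsilon/p$. So $\mu_i$ is the average of $|t|^q$ over $I'$ divided by its average over $I$.

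On any interval whose largest modulus is $R$, the proportion of points with $|t|\le\theta R$ is at most $2\theta$. The average of $|t|^q$ thus lies between $2^{-q}R^q/(1+q)$ and $R^q$. The largest moduli $R$ on $I$ and $R'$ on $I'$ satisfy $\epsilon R/3\le R'\le R$, because either $|\psi(x_i)|\ge R/3$ or $I'$ has length at least $2\epsilon R/3$. Since $(\epsilon/3)^q\ge1-\gamma-C\epsilon$, claim \eqref{eq:ratio} follows.

Put $u=\tilde h/\|\tilde h\|$ and $v=h/\|h\|$. Comparing $h^+$ with $h^+-\epsilon\tilde h\in D$ gives
\[
 \ip{\tilde h}{Mh}\ge\ip{\tilde h}{h^+}-\tfrac\epsilon2\|\tilde h\|^2.
\]
By \eqref{eq:ratio}, the cosine of the angle between $\tilde h$ and $h^+$ is at least $1-C\gamma^2\ge1-C\epsilon$. Hence
\begin{equation}\label{eq:step}
 (1-C\epsilon)\|h^+\|\le\ip u{Mv}\,\|h\|.
\end{equation}

\paragraph{The balance.}
By \eqref{eq:ratio},
\[
 \ell(\tilde h)\le\ell(h^+)+C\epsilon,\qquad
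 \ip\varphi{\tilde h}\ge\ip\varphi{h^+}-(\gamma+C\epsilon)\|h^+\|,\qquad
 \|\tilde h\|=(1+o(1))\|h^+\|.
\]
Also $\Gamma(h^+)\le C\Gamma(u)$ and $\Gamma(h)\le\Gamma(v)$. So \eqref{eq:budget} shows that the hypotheses of Proposition~\ref{prop:margin} hold with
\[
 \beta=\gamma+o(1)(\pi+\gamma+\Gamma),\qquad \beta'=o(1)(\pi+\gamma+\Gamma).
\]
Both are at most $c_1$ for small $\epsilon$, since $\pi\le1$ and $\Gamma\le2$. By \eqref{eq:phi},
\begin{align*}
 \|\varphi\|(1-c_1\Gamma)+0.998(\beta+\beta')
 &\le1-0.002\gamma-c(\pi+\Gamma)+o(1)(\pi+\gamma+\Gamma)\\
 &\le1-\gamma/1000.
\end{align*}
Moreover $\sqrt3\,w=\sqrt{6/\alpha}\le1+\gamma/6000$, so $\Theta\le1-\gamma/2000$. Proposition~\ref{prop:margin} now gives $\ip u{Mv}\le1-\gamma/6000+C\epsilon$. As $\epsilon/\gamma\to0$, inequality \eqref{eq:step} yields \eqref{eq:contraction} for all $\epsilon$ below an absolute constant. This proves part (c), with $c_0=1/1000$, and completes the proof of Theorem~\ref{thm:sharp}. \qed

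\section{Related work}\label{sec:related}

\subsection{Analyses of projected gradient descent}

The closest work is that of \citet{ORS18}. For a step size asymptotic to $1/m$, they prove linear convergence when $m$ exceeds about $6.85m_0$ for a convex constraint, or $32m_0$ for a non-convex one. Here $m_0$ is essentially the squared Gaussian width of the cone generated by $D$. Theorem~\ref{thm:order}(a) is their argument combined with Proposition~\ref{prop:cone}. What is new in Theorem~\ref{thm:order} is the quantity $N_p$, which describes this cone for every signal and exponent, and the matching statement of non-convergence.

They also observe that the constant $(\sqrt2-1)^{-2}=3+2\sqrt2$ governs the fully dense case $k=d$. Theorem~\ref{thm:plateau} shows that the same constant is the exact threshold for a class of signals with $d/k$ unbounded. For $p=1$ and $k/d\to0$ one has $m_0\sim2kL$, the threshold of $\ell_1$ minimization \citep{DT09}. Theorem~\ref{thm:sharp}(b) replaces their factor $6.85$ by the exact factor $3$ in this limit.

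The guarantees of \citet{BR13} are sufficient conditions that hold uniformly over all $k$-sparse signals. They cannot reflect the dependence on $N_p$, since a signal with equal magnitudes has $N_p=k$ for every $p$.

\subsection{Other comparisons between exponents}

\citet{CS08} bound the number of measurements for exact $\ell_p$ minimization, and the coefficient of the logarithmic term in their bound vanishes as $p\downarrow0$. Our lower bounds thus concern the iteration, and not the optimization problem. \citet{ZMW17} compare exponents for message passing algorithms when $k$, $m$, and $d$ are proportional. \citet{LB20} show that thresholding operators between hard and soft thresholding can have better worst-case guarantees under restricted strong convexity. Their operators keep a fixed number of entries and are not projections onto $\ell_p$ balls. Unequal magnitudes are known to help other algorithms, including orthogonal matching pursuit \citep{DW10} and reweighted $\ell_1$ minimization \citep{KXAH11}.

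\subsection{Sources of the techniques}

The two-point energy, and the resulting restriction to cycles of length at most two, come from the theory of symmetric networks with parallel updates \citep{GFP85,MW89}. The staged selection of columns for $p=0$ resembles the incremental greedy search for large submatrices of \citet{GL18}.

\section{Discussion}\label{sec:discussion}

The results account for the two features reported by \citet{WLX22}. The good exponents form a range, because the threshold is equivalent to a convex function of $p$ that is largest at the endpoints. For widely spread magnitudes all intermediate exponents perform alike, because they all reach the stability limit of gradient descent on the true support. In the sparse limit, some intermediate exponents strictly beat both endpoints whatever the magnitudes are.

Several limits should be kept in mind. As in the experiments, we assume noiseless data, the correct radius, and step size $1/m$. We also assume exact projections, although Theorem~\ref{thm:order}(a) needs only a feasible point that is at least as close to the argument of the projection as $s$ is. Apart from Proposition~\ref{prop:origin}, our lower bounds rule out global convergence, and they do not rule out convergence from the origin. Finally, the constant $\epsilon_0$ produced by our proof is very small, so Theorem~\ref{thm:sharp} does not reach $p=1/2$. The exact threshold at that exponent for normally distributed entries remains open.

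\end{document}
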